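# A One-Square Proof of the Regret Bound for the Feedback-based Latent Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the regret bound of Sokolov, Riezler and Cohen (2015) for the latent perceptron under weak feedback, with the same constants and in the same generality. After the utility vector has been scaled to a suitable length, the bound is read off from one expansion of its squared distance to the sum of all updates. The proof needs no recursion over rounds, no bound on the norm of the weights, no Cauchy–Schwarz inequality, and no optimization of a parameter. It streamlines a classical distance argument for the perceptron. We also show that, in dimension at least two, the underlying identity is the only way to obtain the bound by adding up the per-round inequalities with constant weights.

## 1 Introduction

In coactive learning (Shivaswamy and Joachims, 2012), a system proposes a structured output and a user answers with a somewhat better one. Sokolov, Riezler and Cohen (2015) carried this model over to statistical machine translation, where outputs come with hidden derivations. Their main theorem bounds the average regret of a latent perceptron with re-scaled updates. Its proof follows Novikoff (1962): one induction controls the norm of the weight vector, a second computes its inner product with the utility vector, and the Cauchy–Schwarz inequality connects the two.

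That last step has a proof of its own, which consists of scaling two vectors to equal length and expanding the square of their difference. Our observation is that this proof, applied directly to the utility vector and the sum of the updates, already gives the whole theorem. This leads to two contributions:

- First, we prove the regret bound by one normalization and one displayed line (Theorem 1). Slack, latent derivations, arbitrary nonnegative re-scaling factors and all utility vectors are covered.

- Second, we show that nothing can be removed from that line. Among proofs that add up the per-round inequalities and discard a nonnegative remainder, both the weights and the remainder are forced (Theorem 2). This result is not used in the proof of Theorem 1.

The earlier proofs are already short, so the gain is modest. It lies in the number of steps, and we do not claim a new proof technique. Section 2 says what is inherited and what is saved. Section 3 states the results, Section 4 gives two examples, and the proofs are in the appendix.

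## 2 Related Work

The perceptron analyses known to us fall into two families. The first bounds the *norm* of the weight vector. It includes Novikoff (1962), and the coactive analyses of Shivaswamy and Joachims (2012), Goetschalckx et al. (2014), who allow variable step sizes, and Sokolov et al. (2015). The most compact version we know is that of Mohri and Rostamizadeh (2013) for classification, where a lemma bounds the norm by a telescoping sum and Cauchy–Schwarz finishes the argument. In our proof a single expansion replaces both. For a reader who takes Cauchy–Schwarz for granted, the two arguments are of similar length.

The second family tracks the *distance* to a multiple of the target vector, and is the closest to our work. This idea appears in Duda and Hart (1973) and goes back to Ridgway (1962); see Block and Levin (1970) and the recent extension by Bauschke and Tung (2026). These arguments treat strictly feasible problems and telescope a one-step estimate. Bounds with slack come from the same estimate through online gradient descent (Zinkevich, 2003; Shalev-Shwartz, 2012; Orabona, 2019). There one introduces a learning rate, telescopes, notes that the predictions do not depend on the rate, and optimizes it. We take the squared distance and the use of scale invariance from this family. We dispense with the one-step estimate, the telescoping and the free parameter. Our choice of scale is the usual one in the textbook proof of Cauchy–Schwarz (Steele, 2004), and it corresponds to the optimal learning rate.

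Lastly, the view of a proof as a weighted sum of hypotheses plus a nonnegative remainder comes from performance estimation (Drori and Teboulle, 2014; Goujaud et al., 2023). Berg Thomsen et al. (2026) use such certificates to compare the complexity of different proofs of one bound. Theorem 2 adopts this view, and its proof is a standard complementary slackness argument.

## 3 Coactive Learning with Latent Derivations

### 3.1 Notation and Background

The setting is that of Sokolov et al. (2015). An input $x$ has a set of outputs $\mathcal{Y}(x)$, and each output $y$ has a set of derivations $\mathcal{H}(x,y)$. Features $\phi(x,y,h)\in\mathbb{R}^d$ satisfy $\|\phi(x,y,h)\|\le R$ in the Euclidean norm. Updates are re-scaled by a function $\Delta_{h,h'}\ge 0$ of two derivations, such as a distance or the constant 1. All maxima below are assumed to be attained and computed exactly.

### 3.2 Feedback-based Latent Perceptron

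**Algorithm 1** (Sokolov et al., 2015). Start from $w_1=0$. For $t=1,\dots,T$:

1. Receive $x_t$ and predict $(y_t,h_t)\in\arg\max_{(y,h)} w_t^\top\phi(x_t,y,h)$.
2. Receive feedback $\bar y_t\in\mathcal{Y}(x_t)$.
3. Choose $\bar h_t\in\arg\max_h w_t^\top\phi(x_t,\bar y_t,h)$, taking $\bar h_t=h_t$ if $\bar y_t=y_t$.
4. With $\Delta_t=\Delta_{\bar h_t,h_t}$, set $w_{t+1}=w_t+u_t$, where
$$u_t=\Delta_t\big(\phi(x_t,\bar y_t,\bar h_t)-\phi(x_t,y_t,h_t)\big).$$

The convention in step 3 gives $u_t=0$ in the rounds where the original formulation skips the update.

### 3.3 Feedback of Graded Utility

A vector $w_*\in\mathbb{R}^d$, hidden from the learner, defines the utilities $U_h(x,y)=w_*^\top\phi(x,y,h)$ and $U(x,y)=\max_h U_h(x,y)$. Let $y_t^*$ maximize $U(x_t,\cdot)$. The loss in round $t$ and the average regret are

$$\ell_t=U(x_t,y_t^*)-U(x_t,y_t),\qquad \mathrm{REG}_T=\frac1T\sum_{t=1}^T\ell_t. \tag{1}$$

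The feedback is *$\alpha$-informative* with slacks $\xi_t\ge0$ if, in every round,

$$\Delta_t\big(U_{\bar h_t}(x_t,\bar y_t)-U_{h_t}(x_t,y_t)\big)\ \ge\ \alpha\ell_t-\xi_t. \tag{2}$$

Sokolov et al. require this for every derivation of $y_t$, whereas we need it only for $h_t$. As in their proof, $\bar h_t$ is the derivation chosen by the algorithm. Section 4.2 shows that the condition has to be read in this way.

### 3.4 Convergence Analysis

**Theorem 1** (Sokolov et al., 2015). *Let $w_*\in\mathbb{R}^d$ and $\alpha\in(0,1]$, and put $D_T=\sum_{t=1}^T\Delta_t^2$. Every run of Algorithm 1 that satisfies (2) has*

$$\mathrm{REG}_T\le\frac{1}{\alpha T}\sum_{t=1}^T\xi_t+\frac{2R\|w_*\|}{\alpha}\,\frac{\sqrt{D_T}}{T}.$$

The proof can be put into words. Write $B=2R\sqrt{D_T}$, and measure utility in units in which $\|w_*\|=B$. When $\|w_*-u_1-\dots-u_T\|^2$ is multiplied out, the diagonal terms contribute at most $2B^2$. The cross terms between updates have a nonpositive sum, because each prediction maximizes the current score. The remaining terms are minus twice the total re-scaled utility gain of the feedback. A square is nonnegative, so this gain is at most $B^2$, and (2) turns this into the regret bound.

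### 3.5 Minimality Analysis

Put $r_t=2R\Delta_t$ and $g_t=\alpha\ell_t-\xi_t$. Like the original proof, ours uses three facts about each round:

$$\|u_t\|^2\le r_t^2,\qquad w_t^\top u_t\le0,\qquad w_*^\top u_t\ge g_t. \tag{3}$$

One may ask whether they can be added up more economically. Fix $r_1,\dots,r_T>0$ and $w_*$ with $\|w_*\|^2=B^2=\sum_t r_t^2$. Regard $u_t\in\mathbb{R}^d$ and $g_t\in\mathbb{R}$ as variables, with $w_t=\sum_{s<t}u_s$. A *certificate* for the bound $\sum_t g_t\le B^2$ is an identity

$$B^2-\sum_{t=1}^T g_t=\sum_{t=1}^T a_t\big(r_t^2-\|u_t\|^2\big)+\sum_{t=2}^T b_t\big(-w_t^\top u_t\big)+\sum_{t=1}^T c_t\big(w_*^\top u_t-g_t\big)+Q, \tag{4}$$

where $a_t,b_t,c_t\ge0$ are constants and $Q$ is an everywhere nonnegative function of the variables. The middle sum starts at $t=2$ because $w_1=0$.

**Theorem 2.** *For $d\ge2$ there is exactly one certificate. It has $a_t=\frac12$, $b_t=c_t=1$, and $Q=\frac12\|w_*-\sum_t u_t\|^2$.*

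Thus a proof of this form must use all $3T-1$ nontrivial inequalities in (3), and what it discards must add up to our square. In particular, the tuned gradient descent argument assembles round by round the identity that we write down at once. The theorem says nothing about proofs of other forms.

## 4 Examples

### 4.1 A Single Round

Let $T=1$ and $\Delta=1$. Take two outputs, each with one derivation, whose features are $z$ and $-z$, where $w_*^\top z\ge0$. As $w_1=0$, the learner may predict the second output. The first is then 1-informative feedback without slack, and with $R=\|z\|$ Theorem 1 reads

$$2w_*^\top z\le2\|z\|\,\|w_*\|.$$

Hence Cauchy–Schwarz is a one-round case of the theorem. The norm proofs invoke this case after a separate analysis of the $T$ rounds. Our proof handles all $T$ with the steps that the textbook proof spends on $T=1$.

### 4.2 The Derivation of the Feedback

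The wording of Sokolov et al. (2015) could also be taken to require (2) only for *some* derivation of $\bar y_t$, not necessarily the one used in the update. The bound is false under that reading.

Let $d=1$ and $w_*=R=\Delta=1$. Repeat a single input with two outputs: $y$ has one derivation, with feature 0, and $\bar y$ has two, with features 0 and 1. At weight 0 all scores tie. The learner may therefore predict $y$, receive $\bar y$, and select the derivation with feature 0. The weight then stays at 0, and $\mathrm{REG}_T=1$. The other derivation of $\bar y$ satisfies the inequality in (2) with $\alpha=1$ and $\xi_t=0$. The bound would give $1\le2/\sqrt T$, which fails for $T\ge5$.

## 5 Discussion

The regret bound for the feedback-based latent perceptron follows from the nonnegativity of one squared distance. Hidden derivations, re-scaling and weak feedback enter only through the three inequalities in (3). The argument therefore also covers inexact search, provided that (2) holds and the predicted derivation scores at least as high as the feedback derivation under the current weights. We have treated only the regret theorem, and make no claims about the generalization bounds that Sokolov et al. (2015) derive from it.

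## Appendix: Proofs of Theorems

### Proof of Theorem 1

*Proof.* With $B=2R\sqrt{D_T}$ and $g_t=\alpha\ell_t-\xi_t$, the claim is $\sum_t g_t\le B\|w_*\|$. In every round,

$$\|u_t\|^2\le4R^2\Delta_t^2,\qquad w_t^\top u_t\le0,\qquad w_*^\top u_t\ge g_t.$$

The first inequality holds since $\|p-q\|^2\le2\|p\|^2+2\|q\|^2$ by the parallelogram law. The second holds since $(y_t,h_t)$ maximizes the score, and the third is (2).

If $B=0$ or $w_*=0$, then $g_t\le w_*^\top u_t=0$ for all $t$, and we are done. Otherwise we may assume $\|w_*\|=B$, because multiplying $w_*$ and all $g_t$ by a positive constant affects neither these inequalities nor the claim. Multiplying out and using $\sum_{s<t}u_s=w_t$,

$$0\le\Big\|w_*-\sum_t u_t\Big\|^2=B^2+\sum_t\Big(\|u_t\|^2+2w_t^\top u_t-2w_*^\top u_t\Big)\le2B^2-2\sum_t g_t. \tag{5}$$

Hence $\sum_t g_t\le B^2=B\|w_*\|$. □

### Proof of Theorem 2

*Proof.* The equality in (5) shows that the stated values form a certificate.

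For uniqueness, we construct a point at which every inequality is tight. Since $d\ge2$, we can choose $u_1,\dots,u_T$ in turn with $\|u_t\|=r_t$ and $u_t\perp w_t$. By Pythagoras, $\|w_{t+1}\|^2=\sum_{s\le t}r_s^2$, so $w_t\ne0$ for $t\ge2$ and $\|w_{T+1}\|=B$. After applying one orthogonal map to all $u_t$, we have $w_{T+1}=w_*$. Set $g_t=w_*^\top u_t$, so that $\sum_t g_t=B^2$.

Now take any certificate. At this point the left-hand side of (4) and all three sums on the right vanish, so $Q=0$. By (4), $Q$ is a polynomial. As it is nonnegative, its gradient vanishes here as well. Differentiating (4) in $g_t$ gives $c_t=1$. Differentiating in $u_t$ then gives

$$2a_tu_t+b_tw_t=w_*-\sum_{s>t}b_su_s,$$

where the term $b_tw_t$ is absent for $t=1$.

We proceed downwards from $t=T$. If $b_s=1$ for all $s>t$, the right-hand side equals $w_{t+1}=u_t+w_t$. For $t\ge2$ the vectors $u_t$ and $w_t$ are nonzero and orthogonal, so $a_t=\frac12$ and $b_t=1$. For $t=1$ we get $2a_1u_1=u_1$, so $a_1=\frac12$. With all weights fixed, (4) determines $Q$. □
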